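\documentclass{article}
\usepackage{geometry,mathtools,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\ForbAn}{\mathrm{ForbAn}}
\newcommand{\demo}{\hfill$\triangle$}

\title{Using Finite Expansions to Identify Causal Effects in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hochsprung, Runge and Gerhardus gave graphical conditions under which the direct causal effects in a latently confounded structural vector autoregressive (SVAR) process solve a linear system of observed covariances. Their proof develops a calculus of infinite trek sums. In this paper, we give a short proof in which all sums over paths and treks are finite. It applies one substitution identity twice, first to derive the linear system and then to show that its matrix is generically invertible. We also show by a counterexample that the non-descendance condition of the original theorem needs a correction. The corrected condition is the one that the original argument uses, and it follows from the original condition for every latent set specified in the original paper. All other hypotheses and both conclusions are unchanged.
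\end{abstract}

\section{Introduction}
\label{sec_intro}
Latent confounding is a main obstacle to learning causal effects from observational time series, and the usual remedy is an additional observed series such as an instrument [e.g., \citealp{thams}]. \citet{hrg} showed that in an SVAR process one can often do without such a series. Their main result (Theorem 8 there) gives graphical conditions on finite sets of variables $R$ and $C$ under which
\begin{align}
\label{eq_main}
\Gamma_{R,Y_t}=\Gamma_{R,C}\cdot v
\end{align}
generically has a unique solution, and this solution contains the direct effects on $Y_t$ of all its observed parents. Here $\Gamma$ denotes covariances.

Their proof (Section 7 and Appendices D and E there) is the only one we know of. It establishes a trek rule on the infinite full time graph, proves absolute convergence, and deduces a parent decomposition of covariances. It then expands $\det\Gamma_{R,C}$ by Cauchy products of infinite series. To conclude that the determinant is generically non-zero, it treats the expansion as a real analytic function, which in turn requires showing that the set of stable parameters is open and connected.

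In this paper, we replace these steps by substituting the structural equations inside a \emph{finite} set of vertices. A first choice of this set gives equation \eqref{eq_main}. A second choice, a long time window, shows that $\Gamma_{R,C}$ agrees with a matrix of finite trek sums up to a high-order error at the origin of the parameter space. Hence $\det\Gamma_{R,C}$ is non-zero at some parameter. One such parameter is enough, because covariances are rational functions.

There is one change to the statement. As printed, the theorem is false: its condition 4 overlooks latent variables that are ancestors of the chosen latent set $B_U$ but also act along paths that bypass $B_U$ (Example \ref{ex_counter}). We prove the theorem with the condition that the original argument needs. The printed version follows whenever $R$ contains no descendant of such a variable (Corollary \ref{cor_original}).

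Our tools have well-known origins. The elimination of latent variables through observed ones is that of \citet{hrg}, carried out on random variables instead of covariances. In this form it is familiar from model-implied instruments \citep{bollen} and proxy methods \citep{kuroki,miao}. Related criteria for finite graphs are due to \citet{barber} and \citet{sturma}; the latter also work with paths that avoid given latent nodes. We use the lemma of \citet{lindstrom} and \citet{gessel}, together with the doubled graph by which \citet{sullivant} turn treks into directed paths. The rank theorem of \citet{sullivant} does not apply directly, since our graph is infinite and its parameters repeat over time. The time series analogue of \citet{reiter} concerns spectral densities rather than the matrices $\Gamma_{R,C}$. Finally, rationality is a standard consequence of the discrete Lyapunov equation [e.g., \citealp{lutkepohl,recke}], which is also the starting point of the original trek rule.

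\textbf{Section \ref{sec_svar}} fixes the model. \textbf{Section \ref{sec_result}} states the theorem and compares it with the printed version, \textbf{Section \ref{sec_proof}} proves it, and \textbf{Section \ref{sec_conclusion}} concludes. The \textbf{Appendix} contains a glossary and the proofs of three elementary lemmas. No result of \citet{hrg} is used.

\section{SVAR processes and full time graphs}
\label{sec_svar}
\textbf{SVAR equation:} Let $\{S_t\}_{t\in\mathbb Z}$ be an $\mathbb R^d$-valued process with
\begin{align}
\label{eq_svar}
S_t=A^{(0)}S_t+A^{(1)}S_{t-1}+\dots+A^{(p)}S_{t-p}+\epsilon_t,
\end{align}
where the $\epsilon_t$ are i.i.d.\ with mean zero and finite diagonal covariance matrix $\Sigma$. Each component series is either latent or observed, and the target series $\{Y_t\}_{t\in\mathbb Z}$ is observed.

\textbf{Full time graph:} The vertices are the variables $S^i_t$, and there is an edge $S^i_{t-h}\to S^j_t$ whenever $A^{(h)}_{ji}\ne0$. We write $A_{ba}$ for the coefficient of an edge $a\to b$. For a vertex $z$, we write $t(z)$, $\epsilon_z$ and $\Sigma_z$ for its time index, noise term and noise variance. Equation \eqref{eq_svar} then reads
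\begin{align}
\label{eq_struct}
z=\sum_{q\in\pa(z)}A_{zq}\,q+\epsilon_z .
\end{align}
Parents and ancestors are denoted by $\pa$ and $\an$, and the superscripts $\obs$ and $\lat$ select the observed and the latent ones. A directed path may consist of a single vertex, so every vertex is its own ancestor and descendant. The infimum and supremum of the time indices in a set $W$ are $t_{\inf}(W)$ and $t_{\sup}(W)$. We also regard a finite vertex set as a random column vector, so that $\Gamma_{R,C}=\mathbb E[RC^\top]$.

The following two assumptions are Assumptions 1--3 of \citet{hrg}.
\begin{assumption}
\label{ass_acyclic}
The full time graph has neither self-edges nor directed cycles.
\end{assumption}
\begin{assumption}
\label{ass_latent}
All parents of latent vertices are latent.
\end{assumption}

\textbf{Stability:} By Assumption \ref{ass_acyclic}, $A^{(0)}$ is nilpotent, so $K:=(I_d-A^{(0)})^{-1}=\sum_{j=0}^{d-1}(A^{(0)})^j$. The process is \emph{stable} if
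\begin{align}
\label{eq_stable}
\det\Bigl(I_d-\sum_{h=1}^pKA^{(h)}\lambda^h\Bigr)\neq0\qquad\text{for all complex }|\lambda|\le1.
\end{align}
This holds in particular if all coefficients are small, because the matrix is then uniformly close to $I_d$. As usual, a stable process is the moving average of its present and past noise \citep[Section 2.1]{lutkepohl}. It is thus centered and weakly stationary, and
\begin{align}
\label{eq_noise}
\Cov(\epsilon_a,\epsilon_w)=0\ \text{ if }a\neq w,\qquad \Cov(a,\epsilon_w)=0\ \text{ if }t(a)<t(w).
\end{align}

\textbf{Genericity:} Fix the graph. The parameter $\theta=(A,\Sigma)$ lists the entries $A^{(h)}_{ji}$ that belong to edges, and the $d$ noise variances. A statement holds \emph{generically} if it holds for all stable $\theta$ outside a Lebesgue null set. We allow edge coefficients to take the value zero, which only adds a null set of parameters. We will use that the zero set of a non-zero real polynomial is a null set \citep{okamoto}.

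\section{Main identifiability result}
\label{sec_result}
We first collect the graphical notions that occur in the theorem.

\begin{definition}[Treks, systems and monomials]
The monomial $\pi(A)$ of a directed path $\pi$ is the product of its edge coefficients. A \emph{trek} from $r$ to $c$ consists of a left directed path ending in $r$ and a right directed path ending in $c$ that start at the same vertex $w$. Its monomial $\pi(A,\Sigma)$ is $\Sigma_w$ times the monomials of the two paths.

A \emph{system} $\Pi$ of directed paths or of treks joins two finite sets of equal size along a bijection, with one path or trek per pair. Its sign is the sign of the bijection, for fixed orderings of the sets. Its monomial is the product of the monomials of its members. A system of paths has \emph{no intersections} if its members are vertex-disjoint. A system of treks has \emph{no sided intersection} if its left paths are vertex-disjoint and its right paths are vertex-disjoint. Monomials are compared as formal expressions in the entries of $\theta$.
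\end{definition}

\begin{definition}[Shielded vertices and the set $D$]
Let $B_U$ be a finite set of latent vertices and $F^{\obs}$ a finite set of observed vertices. A latent vertex $q$ is \emph{shielded} if $q\in B_U$, or if every directed path to $q$ from a latent vertex earlier than $t_{\inf}(B_U)$ is $d$-blocked by $B_U$, that is, has an interior vertex in $B_U$.

The set $D$ consists of $F^{\obs}\cup\{Y_t\}$ and of all vertices that have a directed path to $F^{\obs}\cup\{Y_t\}$ on which every vertex but the last is latent and outside $B_U$.
\end{definition}

\begin{theorem}[Main identifiability result]
\label{thm_main}
Consider a stable SVAR process satisfying Assumptions \ref{ass_acyclic} and \ref{ass_latent}. Let $B_U$ and $F^{\obs}$ be finite sets of latent and observed vertices, respectively, such that
\begin{enumerate}
\item[1.] every latent parent of $Y_t$ is shielded;
\item[2a.] $|F^{\obs}|=|B_U|$;
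\item[2b.] every latent parent of $F^{\obs}$ is shielded;
\item[2c.] among the systems of directed paths from $B_U$ to $F^{\obs}$ that have no intersections and in which only the last vertex of each path is observed, some system $\Upsilon$ shares its monomial with no other;
\item[3.] $F^{\obs}\cup\pa^{\obs}(F^{\obs})$ is disjoint from $\{Y_t\}\cup\pa^{\obs}(Y_t)$.
\end{enumerate}
Put $C:=F^{\obs}\cup\pa^{\obs}(F^{\obs})\cup\pa^{\obs}(Y_t)$, and let $R$ be a set of $|C|$ vertices such that
\begin{enumerate}
\item[4*.] $R$ contains no descendant of $D$.
\end{enumerate}
Then, generically, equation \eqref{eq_main} has a solution $v$ with $v_q=A_{Y_tq}$ for all $q\in\pa^{\obs}(Y_t)$. If moreover
\begin{enumerate}
\item[5.] among the systems of treks from $R$ to $C$ with no sided intersection, some system $\Psi$ shares its monomial with no other,
\end{enumerate}
then, generically, $\Gamma_{R,C}$ is invertible and this solution is unique.
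\end{theorem}

Every latent $w\in D$ has a directed path that avoids $B_U$ and ends in a latent parent of $F^{\obs}\cup\{Y_t\}$. Conditions 1 and 2b therefore give
\begin{align}
\label{eq_finite}
t_{\inf}(B_U)\le t(w)\le t_{\sup}(F^{\obs}\cup\{Y_t\})\qquad\text{for all latent }w\in D.
\end{align}
In particular, $D$ is finite. The proof of the theorem uses these two conditions for nothing else.

\begin{example}
Let $U_s=\alpha U_{s-1}+\epsilon_{U_s}$ be latent and $Y_s=\beta Y_{s-3}+\gamma U_{s-1}+\epsilon_{Y_s}$, and take $B_U=\{U_{t-1}\}$ and $F^{\obs}=\{Y_{t+4}\}$, as in Example 3 of \citet{hrg}. Then $D=\{U_t,\dots,U_{t+3},Y_t,Y_{t+4}\}$. In
\[
Y_t-\beta Y_{t-3}-\alpha^{-4}(Y_{t+4}-\beta Y_{t+1})
\]
the variable $U_{t-1}$ cancels, and only noise terms of $D$ remain. Taking covariances with non-descendants of $D$ gives equation \eqref{eq_main}. \demo
\end{example}

Theorem 8 of \citet{hrg} is Theorem \ref{thm_main} with 4* replaced by
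\begin{enumerate}
\item[\textit{4.}] \textit{$R$ contains no descendant of} $\ForbAn:=F^{\obs}\cup\{Y_t\}\cup\bigl(\an^{\lat}(F^{\obs}\cup\{Y_t\})\setminus\an^{\lat}(B_U)\bigr)$.
\end{enumerate}
The original proof decomposes covariances over parents until it reaches $B_U$ or a parentless vertex. It thereby treats every $w\in D$, and needs each time that $R$ contains no descendant of $w$. This is condition 4*. Condition 4 does not provide it for $w\in D\cap\an(B_U)$, and the conclusion can then fail.

\begin{example}[Condition 4 does not suffice]
\label{ex_counter}
Take latent series $L,U$ and observed series $X,Y,Z,N$ with the edges
\[
U_{s-1}\to U_s,\quad L_s\to U_s,\quad L_s\to X_s,\quad L_s\to Y_s,\quad X_s\to Y_s,\quad U_s\to Z_s,\quad U_s\to N_s
\]
for all $s\in\mathbb Z$. Let $B_U=\{U_t\}$ and $F^{\obs}=\{N_t\}$, so that $C=\{X_t,N_t\}$, and let $R=\{X_t,Z_t\}$. Condition 1 holds because $L_t$ has no parents, and conditions 2a--3 are immediate. Since $L_t\in\an(U_t)$, we have $\ForbAn=\{N_t,Y_t\}$, so condition 4 holds. The trivial trek at $X_t$ and the trek $Z_t\leftarrow U_t\to N_t$ form the only system with two edges, so condition 5 holds.

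Consider any stable parameter without zero entries, and suppose that $v=(A_{Y_tX_t},c)^\top$ solves equation \eqref{eq_main}. Then
\[
Y_t-A_{Y_tX_t}X_t-cN_t=\xi+\epsilon_{Y_t}-c\,\epsilon_{N_t},\qquad \xi:=A_{Y_tL_t}L_t-cA_{N_tU_t}U_t,
\]
is uncorrelated with $X_t=A_{X_tL_t}L_t+\epsilon_{X_t}$ and with $Z_t=A_{Z_tU_t}U_t+\epsilon_{Z_t}$. The four noise terms here are uncorrelated with each other and with $L_t$ and $U_t$. So $\xi$ is uncorrelated with $L_t$ and $U_t$, hence with itself, and $\xi=0$. This is impossible, because $L_t$ and $U_t$ are linearly independent and $A_{Y_tL_t}\ne0$. \demo
\end{example}

The set $D\cap\an(B_U)$ is the only obstacle to the printed statement.

\begin{corollary}
\label{cor_original}
Theorem \ref{thm_main} holds with condition 4 in place of 4*, provided that $R$ contains no descendant of $D\cap\an(B_U)$. This set is empty if $B_U$ consists of all latent vertices in a time interval.
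\end{corollary}
\begin{proof}
The first claim follows from $D\setminus\an(B_U)\subseteq\ForbAn$. In the interval case, an ancestor of $B_U$ is latent and either lies in $B_U$ or is earlier than $t_{\inf}(B_U)$. By the definition of $D$ and by \eqref{eq_finite}, it is not in $D$.
\end{proof}

The sets $B_U$ in Lemma 17, Corollary 19 and Examples 3 and 6--8 of \citet{hrg} are all of this interval form, so the correction does not affect them.

\section{Proof of the main result}
\label{sec_proof}
We use three lemmas, which are proved in Section \ref{sec_lemmas} of the Appendix. The first is the substitution identity. For a finite vertex set $W$, let $\partial W:=\pa(W)\setminus W$. For $z\in W$ and any vertex $a$, let $H^W_{za}$ be the sum of the monomials of the directed paths from $a$ to $z$ whose vertices after the first all lie in $W$. This is a finite sum, and it is empty unless $a\in W\cup\partial W$.

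\begin{lemma}[Finite expansion]
\label{lem_expand}
For every finite $W$ and every $z\in W$,
\begin{align}
\label{eq_expand}
z=\sum_{a\in\partial W}H^W_{za}\,a+\sum_{w\in W}H^W_{zw}\,\epsilon_w .
\end{align}
Consequently, any vertex that is not a descendant of a vertex $w$ is uncorrelated with $\epsilon_w$.
\end{lemma}

\begin{lemma}[\citealp{lindstrom,gessel}]
\label{lem_lgv}
In a finite directed acyclic graph with commuting edge weights, let $I$ and $J$ be vertex sets of equal size. Let $P_{ij}$ be the sum of the monomials of all directed paths from $i\in I$ to $j\in J$. Then $\det P$ is the signed sum of the monomials of the path systems from $I$ to $J$ with no intersections.
\end{lemma}

\begin{lemma}[Rationality]
\label{lem_rational}
On the stable parameters, the covariance of any two vertices is a quotient of two polynomials in $\theta$ whose denominator vanishes at no stable $\theta$. In particular, it is bounded near $\theta=0$.
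\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Abbreviate $B:=B_U$, $F:=F^{\obs}$, $Y:=Y_t$ and $C':=C\setminus F$.

\medskip\noindent\textbf{Step 1: Expansion in $D$.}
A latent parent of a vertex of $D$ lies in $B$ or in $D$. An observed parent lies in $C$, by Assumption \ref{ass_latent}. Thus $\partial D\subseteq B\cup C'$, and $B\cup C'$ is disjoint from $D$ because $Y\notin C$. With $H:=H^D$, Lemma \ref{lem_expand} gives
\begin{align}
F&=H_{F,B}\,B+H_{F,C'}\,C'+H_{F,D}\,\epsilon_D,\label{eq_F}\\
Y&=H_{Y,B}\,B+H_{Y,C'}\,C'+H_{Y,D}\,\epsilon_D.\notag
\end{align}
Suppose that $H_{F,B}$ is invertible and put $u:=H_{Y,B}H_{F,B}^{-1}$. Eliminating $B$ yields
\[
Y=uF+(H_{Y,C'}-uH_{F,C'})\,C'+(H_{Y,D}-uH_{F,D})\,\epsilon_D .
\]
By condition 4* and Lemma \ref{lem_expand}, $\epsilon_D$ is uncorrelated with $R$. Taking covariances with $R$ therefore gives equation \eqref{eq_main} with $v^\top=(u,\;H_{Y,C'}-uH_{F,C'})$.

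Let $q\in\pa^{\obs}(Y)$, so that $q\in C'$ by condition 3. A directed path from $q$ contains only observed vertices, and the observed vertices of $D$ are $F\cup\{Y\}$. By condition 3, neither $q$ nor $Y$ is a parent of $F$. So the only path from $q$ that $H$ counts is the edge $q\to Y$. Hence $H_{F,q}=0$ and $v_q=H_{Yq}=A_{Yq}$.

\medskip\noindent\textbf{Step 2: $H_{F,B}$ is generically invertible.}
The entries of $H_{F,B}$ are the path sums from $B$ to $F$ in the graph on $B\cup D$ that keeps only the edges ending in $D$. The systems from $B$ to $F$ with no intersections in this graph are exactly those of condition 2c. Indeed, disjointness prevents a path from meeting $B$ after its first vertex or $F$ before its last, and $Y$ has no child in $D$. By Lemma \ref{lem_lgv}, the monomial of $\Upsilon$ has coefficient $\pm1$ in $\det H_{F,B}$. This polynomial is thus generically non-zero, which proves the first conclusion.

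\medskip\noindent\textbf{Step 3: Expansion in a time window.}
Let $k$ be the total degree of the monomial of $\Psi$. Let $W$ consist of all vertices with time index in $[t_{\inf}(R\cup C)-kp,\;t_{\sup}(R\cup C)]$, and now put $H:=H^W$. The vertices of $\partial W$ are earlier than those of $W$, so they are uncorrelated with $\epsilon_W$ by \eqref{eq_noise}. Lemma \ref{lem_expand} gives
\[
\Gamma_{R,C}=\underbrace{H_{R,W}\operatorname{diag}(\Sigma_w)_{w\in W}\,H_{C,W}^\top}_{=:T}+\underbrace{H_{R,\partial W}\,\Gamma_{\partial W,\partial W}\,H_{C,\partial W}^\top}_{=:E}.
\]
The entry $T_{rc}$ is the sum of the monomials of the treks from $r$ to $c$ inside $W$. Take a left copy of the graph on $W$ with all edges reversed and a right copy with the edges as they are. Add an edge of weight $\Sigma_w$ from the left to the right copy of each $w$. In this acyclic graph, directed paths from the left to the right copy are treks inside $W$, and having no intersections means having no sided intersection. By Lemma \ref{lem_lgv}, $\det T$ is the signed sum of the monomials of those systems of condition 5 that lie inside $W$. One of them is $\Psi$, which has at most $k$ edges, each of lag at most $p$. So its monomial has coefficient $\pm1$, and the homogeneous part of degree $k$ of $\det T$ is not zero.

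Fix $\theta_0$ with positive entries at which this part does not vanish. The parameters $s\theta_0$ are stable for small $s>0$, and we let $s\to0$. Every directed path from $\partial W$ to $R$ has more than $k$ edges, and $\Gamma_{\partial W,\partial W}$ stays bounded by Lemma \ref{lem_rational}. Thus $E=O(s^{k+1})$ and
\[
\det\Gamma_{R,C}(s\theta_0)=\det T(s\theta_0)+O(s^{k+1}).
\]
The polynomial $\det T(s\theta_0)$ in $s$ has a non-zero coefficient at $s^k$, so it is not $O(s^{k+1})$. Hence $\det\Gamma_{R,C}\ne0$ at some stable parameter. By Lemma \ref{lem_rational}, $\det\Gamma_{R,C}$ is a quotient of polynomials on the whole stable set. Its numerator is not the zero polynomial and therefore vanishes only on a null set.
\end{proof}

\begin{remark}[Supersets]
The extension in Remark 10 of \citet{hrg} is covered as well. If the observed parent sets are replaced by finite observed supersets in condition 3 and in $C$, pad $v$ with zeros. Step 1 does not depend on the size of $R$, and Step 3 applies to any $R$ and $C$ satisfying condition 5. Enlarging the latent parent sets only strengthens conditions 1 and 2b.
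\end{remark}

\begin{remark}[No further exceptional parameters]
\label{rem_pointwise}
If $x^\top H_{F,B}=0$ in Step 1 for some $x\neq0$, then equation \eqref{eq_F} gives $\Gamma_{R,F}\,x=\Gamma_{R,C'}H_{F,C'}^\top x$, so $\Gamma_{R,C}$ is singular. Hence equation \eqref{eq_main} returns the correct effects at \emph{every} stable parameter at which $\Gamma_{R,C}$ is invertible. In particular, condition 2c can be dropped when condition 5 holds.
\end{remark}

\section{Conclusion and Outlook}
\label{sec_conclusion}
We have derived the identifiability theorem of \citet{hrg}, with a necessary correction to its fourth condition, from two finite expansions of the structural equations. The proof also shows that the exceptional parameters lie in the zero set of a non-zero polynomial. By Remark \ref{rem_pointwise}, conditions 2c and 5 can be replaced by any certificate that $\det\Gamma_{R,C}$ is not identically zero. It would be interesting to find a graphical condition that is both necessary and sufficient for this.

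\appendix
\section{Glossary}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$A_{ba}$ & Coefficient of the edge $a\to b$\\ \hline
$\epsilon_w$, $\Sigma_w$ & Noise term of the vertex $w$ and its variance\\ \hline
$D$ & $F^{\obs}\cup\{Y_t\}$ and the vertices reaching it by latent paths that avoid $B_U$\\ \hline
$\partial W$ & Parents of $W$ that lie outside $W$\\ \hline
$H^W_{za}$ & Sum over the directed paths from $a$ to $z$ that lie in $W$ after $a$\\ \hline
\end{tabular}
\end{center}

\section{Proofs for the lemmas from Section \ref{sec_proof}}
\label{sec_lemmas}
\subsection{Proof of Lemma \ref{lem_expand}}
\begin{proof}
We use induction along a topological order of $W$. In equation \eqref{eq_struct}, substitute \eqref{eq_expand} for each parent $q\in W$ and keep the other parents. The result is \eqref{eq_expand} for $z$: the trivial path contributes $\epsilon_z$, and the other paths are grouped by their last edge $q\to z$.

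Now let $z$ be a non-descendant of $w$. If $t(z)<t(w)$, use \eqref{eq_noise}. Otherwise, let $W$ consist of all vertices with time index in $[t(w),t(z)]$. All of $\partial W$ is earlier than $w$, so \eqref{eq_noise} and \eqref{eq_expand} give $\Cov(z,\epsilon_w)=H^W_{zw}\Sigma_w=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_lgv}}
\begin{proof}
We recall the classical argument. By the Leibniz formula, $\det P$ is the signed sum over all path systems from $I$ to $J$. Fix a topological order. In a system with an intersection, let $x$ be the first vertex in this order that lies on two paths. Take the two paths through $x$ whose starting vertices come first, and exchange their parts after $x$. This keeps the monomial, the vertex $x$ and the two chosen starting vertices, and it reverses the sign. The systems with an intersection thus cancel in pairs.
\end{proof}

\subsection{Proof of Lemma \ref{lem_rational}}
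\begin{proof}
Given vertices $a$ and $b$, choose $m>\max(p,|t(a)-t(b)|)$ and stack $S_t,\dots,S_{t-m+1}$ into a vector $\mathbf S_t$. By stationarity, $\Cov(a,b)$ is an entry of $V:=\Cov(\mathbf S_t)$. We have $\mathbf S_t=M\mathbf S_{t-1}+\eta_t$, where $\eta_t$ is $K\epsilon_t$ padded with zeros. The companion matrix $M$ has first block row $(KA^{(1)},\dots,KA^{(p)},0,\dots,0)$ and identity blocks directly below the diagonal. By \eqref{eq_noise},
\[
V-MVM^\top=\Cov(\eta_t).
\]
This is a square linear system for $V$ whose coefficients and right-hand side are polynomials in $\theta$. Since $\det(I-\lambda M)$ is the determinant in \eqref{eq_stable}, stability implies $M^j\to0$. A solution of $X=MXM^\top$ then satisfies $X=M^jX(M^j)^\top\to0$, so the system is non-singular at every stable $\theta$. Cramer's rule gives the first claim. The second follows because $\theta=0$ is stable.
\end{proof}

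\end{document}
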